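# Bayesian Optimization from Human Feedback: Sharp Limits of Multi-Round Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian Optimization from Human Feedback (BOHF), a learner maximizes an unknown utility using noisy pairwise comparisons. Kayal et al. (2025) state a regret bound of $\tilde O(\sqrt{\Gamma(T)T})$ for their algorithm MR-LPF, where $\Gamma(T)$ is the maximum information gain. It rests on a confidence interval whose width multiplier does not grow with $\Gamma(T)$. We determine how far these results extend when $\Gamma(T)$ grows as $T^\alpha$.

For $\alpha>2/3$, we construct an instance on which MR-LPF never plays the best action and has linear regret, whatever confidence widths it uses. This threshold is sharp: for $\alpha<2/3$, a suitable tuning attains the stated rate. With the published tuning, that rate holds for $\alpha<1/2$ and fails for $\alpha>1/2$. The cause is the bias of kernel logistic regression. For every kernel whose information gain exceeds $\sqrt T$ by a polylogarithmic factor, we show that the width multiplier must be $\tilde\Omega(\Gamma(T)/\sqrt T)$, even when all queries are fixed in advance.

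## 1. Introduction

People often compare two options more reliably than they score one. BOHF models this by placing a latent utility in a reproducing kernel Hilbert space (RKHS) and revealing only the outcomes of comparisons. Pásztor et al. (2024) obtained regret $\tilde O(\Gamma(T)\sqrt T)$, which gives no guarantee once $\Gamma(T)$ exceeds $\sqrt T$.

Kayal et al. (2025) proposed Multi-Round Learning from Preference-based Feedback (MR-LPF) to remove this restriction. Within a round, its queries do not depend on the answers. Their Theorem 4.7 asserts that, for such queries, regularized logistic regression has a confidence multiplier independent of $\Gamma$. Their Theorem 4.1 deduces regret $\tilde O(\sqrt{\Gamma(T)T})$.

We show that both statements are false in general, and we locate the range in which they can be recovered. Table 1 summarizes the regret results.

**Table 1.** Worst-case regret of MR-LPF when $\Gamma(T)=\tilde O(T^\alpha)$. The previously stated bound is $\tilde O(T^{(1+\alpha)/2})$ in every row.

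| Growth of $\Gamma$ | Published tuning | Best widths and round lengths |
|---|---|---|
| $\alpha<1/2$ | $\tilde O(T^{(1+\alpha)/2})$ | $\tilde O(T^{(1+\alpha)/2})$ |
| $1/2<\alpha<2/3$ | $\tilde\Theta(T^{1/2+3\alpha/4})$ | $\tilde O(T^{(1+\alpha)/2})$ |
| $2/3<\alpha<1$ | $\Theta(T)$ | $\Theta(T)$ |

The last row is our main result. In the instance behind it, the best action is always the first to fail the elimination test, so widening the intervals cannot help. The lower bound holds even if the widths are chosen with knowledge of the utility and of all the data.

Our lower bound for confidence intervals needs no specially constructed kernel. For Matérn kernels with smoothness $\nu$ in dimension $d$, we find that a polylogarithmic multiplier is valid exactly when $\nu\ge d/2$.

All our examples have RKHS norm at most $1$ and curvature constant $\kappa\le10$. They concern the logistic estimator with a fixed regularization parameter. They are not lower bounds for all algorithms (Remark 4.4).

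### 1.1 Related Work

The closest earlier work is Mason et al. (2022, Section 4). Using the expansion of Cordeiro and McCullagh (1991), they argue that the coordinatewise biases of the $d$-dimensional logistic estimator can add up and dominate its fluctuations until about $d^2$ samples are taken. We use this idea of accumulating biases. We establish it nonasymptotically, with regularization and bounded norm, for general kernels and for the queries that MR-LPF itself selects. The threshold $2/3$ does not arise in their fixed-design setting.

#### 1.1.1 Conventional BO

With scalar feedback, kernel ridge regression is linear in the noise. It has dimension-free intervals on fixed designs (Vakili et al., 2021), and batched elimination attains regret $\tilde O(\sqrt{\Gamma(T)T})$ (Li and Scarlett, 2022). That rate is nearly optimal for general continuous kernels (Ma and Scarlett, 2026). The confidence lower bounds of Lattimore (2023) and Hu and Simchi-Levi (2026) exploit adaptive queries, whereas ours use fixed ones.

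#### 1.1.2 Logistic and Dueling Bandits

Li et al. (2017) and Jun et al. (2021) prove dimension-free fixed-design logistic intervals under dimension-dependent burn-in conditions. Our upper bounds follow them in linearizing at the true parameter. Xu et al. (2024) and Ben Yahmed et al. (2026) treat preference feedback through likelihood-based confidence sets. Our results do not affect those analyses.

#### 1.1.3 Bias of Maximum Likelihood

Bias caused by many nuisance parameters goes back to Neyman and Scott (1948); see also Portnoy (1988) and Sur and Candès (2019). Our design for general kernels embeds a classical example, the two-item Rasch model (Andersen, 1973), in an RKHS.

## 2. Preliminaries and Problem Formulation

### 2.1 BOHF Framework

At step $t$, the learner selects $x_t,x_t'\in\mathcal X$. It observes a Bernoulli label $y_t$ with mean $\mu(h(x_t,x_t'))$, where $\mu(u)=(1+e^{-u})^{-1}$ and $h(x,x')=f(x)-f(x')$. With $x^\star$ a maximizer of $f$, the regret is
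$$R(T)=\frac12\sum_{t=1}^T\big[\mu(h(x^\star,x_t))+\mu(h(x^\star,x_t'))-1\big].$$

### 2.2 Preliminaries and Assumptions

We assume $k(x,x)\le1$ and $\|f\|_{\mathcal H_k}\le1$. A pair $z=(x,x')$ has feature $\phi(z)=k(\cdot,x)-k(\cdot,x')$, so $h(z)=\langle f,\phi(z)\rangle$ and $\|\phi(z)\|\le2$. Hence $\kappa=\sup_z1/\dot\mu(h(z))$ lies in $[4,10]$.

The regularization parameter $\lambda>0$ and the confidence parameter $\delta\in(0,1)$ are arbitrary fixed constants. For a design with features $\phi_1,\dots,\phi_t$, put $S=\sum_i\phi_i\phi_i^\top$. The information gain is
$$\Gamma(t)=\sup\tfrac12\log\det(I+S/\lambda),$$
where the supremum is over designs of size $t$.

**Definition 2.1.** For $\alpha\in(0,1)$, the class $\mathcal C_\alpha(T)$ consists of the instances with $|\mathcal X|\le T^2$ and $\Gamma(t)\le t^\alpha\log^2T$ for $\sqrt T\le t\le T$.

We write $\Lambda=\log T$ and take $T$ sufficiently large. Unless stated otherwise, constants depend only on $\alpha,\lambda,\delta$. Tildes hide powers of $\Lambda$. *With high probability* means with probability at least $1-T^{-p}$, where any fixed $p$ is allowed by adjusting constants. Union bounds over polynomially many such events are therefore harmless.

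If every pair feature lies within distance $s$ of a subspace of dimension $q$, then
$$\Gamma(t)\le\frac q2\log(1+4t/\lambda)+\frac{ts^2}{2\lambda}.\tag{1}$$
To see this, split the Gram matrix along the subspace and its complement, and use $\log\det(I+A+B)\le\log\det(I+A)+\operatorname{tr}B$ for $A,B\succeq0$.

### 2.3 Preference Function Prediction and Uncertainty Estimation

The estimator for which Kayal et al. state their theorems is $\hat h(z)=\langle\hat f,\phi(z)\rangle$, where
$$\hat f=\arg\min_{g\in\mathcal H_k}\ \sum_i\Big[\log\big(1+e^{\langle g,\phi_i\rangle}\big)-y_i\langle g,\phi_i\rangle\Big]+\frac\lambda2\|g\|^2.$$
Its uncertainty estimate is $\sigma(z)=\sqrt{\lambda\kappa}\,\|\phi(z)\|_{V^{-1}}$, with $V=S+\lambda\kappa I$. We study intervals of the form
$$|\mu(\hat h(z))-\mu(h(z))|\le\beta\,\sigma(z).\tag{2}$$

## 3. Algorithm and Instance Description

### 3.1 MR-LPF

The algorithm starts with $\mathcal M_1=\mathcal X$. Round $r$ uses only its own data. It makes $N_r$ queries, each maximizing the current $\sigma$ over $\mathcal M_r^2$, with ties broken without reference to that round's labels. It then keeps
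$$\mathcal M_{r+1}=\big\{x\in\mathcal M_r:\ \mu(\hat h(x,x'))+\beta_r\sigma(x,x')\ge\tfrac12\ \text{ for all }x'\in\mathcal M_r\big\}.$$
In round $r$, the estimate $\sigma$ is computed with $\kappa_r$, where $\kappa_1=\kappa$ and $\kappa_r=6$ for $r\ge2$. Play stops after $T$ queries. The standard bound on the sum of posterior variances (Kayal et al., 2025, Appendix B) gives, at the end of a completed round,
$$\max_{z\in\mathcal M_r^2}\sigma^2(z)\le C\,\Gamma(N_r)/N_r.\tag{3}$$

The *published tuning* has $R=O(\log\log T)$ rounds, with
$$N_1=\lceil\sqrt T\rceil,\qquad N_{r+1}=\lceil\sqrt{N_rT}\rceil,\qquad \beta_r=\frac14\Big(1+\sqrt{\tfrac{\kappa_r}{\lambda}\log\tfrac{2R|\mathcal X|}{\delta}}\Big).$$
A general *tuning* chooses each $N_r\ge\sqrt T$ before round $r$ begins, and chooses $\beta_r\ge0$ in any way. In particular, $\beta_r$ may depend on $f$ and on all labels.

### 3.2 The Hard Instance

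**Blocks.** A block with parameters $(m,\tau)$, where $0<\tau\le1$, consists of the $3m$ vectors
$$v_j+\tau e_{ji},\qquad j\in\{1,2,3\},\quad i\le m.$$
Here $v_1,v_2,v_3$ are unit vectors in a plane and sum to zero. The $e_{ji}$ are orthonormal and orthogonal to that plane. The *test vector* of the block is
$$\xi=\frac1{\sqrt{3m}}\sum_{j,i}(v_j+\tau e_{ji})=\frac\tau{\sqrt{3m}}\sum_{j,i}e_{ji}.$$

**Actions.** Fix $\alpha\in(1/2,1)$, a constant $\eta\in(0,1/10]$ and a gap $\gamma\in(0,1/6]$. Let $J=\lceil\log_2T\rceil$. In mutually orthogonal subspaces, place unit vectors $g,g',g_1,\dots,g_J$ and $J$ blocks with
$$m_l=2^l,\qquad\tau_l^2=m_l^{1-1/\alpha}.$$
Call these unit vectors and the block vectors *atoms*. The action set consists of the atoms, their negatives, and
$$x^\star=\tfrac35(g+g'),\qquad x_l=(1-\gamma)x^\star+\eta\sqrt{1+\tfrac l{2J}}\;g_l+\frac{\xi_l}{\Lambda}\quad(1\le l\le J).$$
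We call the $x_l$ *decoys*.

**Utility.** Let $k(x,x')=\langle x,x'\rangle/4$ and $f(x)=\langle\theta,x\rangle/2$, where
$$\theta=\tfrac12(g+g')+u\sum_{l=1}^Jv_{l,1},\qquad u=\frac1{2\sqrt\Lambda}.$$
Then $\|f\|\le\|\theta\|\le1$, and the pair $(a,-a)$ has feature $a$. Every action $x\ne x^\star$ satisfies $h(x^\star,x)\ge0.3\gamma$.

The intuition is as follows. A logit $u$ estimated from $n$ labels has bias about $\sinh(u)/n$. The three logits in a block are $u,-u/2,-u/2$. They sum to zero, but their biases do not, so the test vector collects a bias of order $u^3\sqrt m/n$. For each round length, one block makes its decoy look better than $x^\star$. The vectors $g_l$ keep the decoys farther from each other than from $x^\star$, which makes $x^\star$ the first action to be removed.

## 4. Analysis of MR-LPF

**Theorem 4.1 (Regret lower bounds).** For all sufficiently large $T$, there are instances in $\mathcal C_\alpha(T)$ with the following properties.

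(a) Let $2/3<\alpha<1$. Under every tuning, with probability at least $1-1/T$, MR-LPF never plays $x^\star$ and $R(T)\ge cT$.

(b) Let $1/2<\alpha<2/3$. Under the published tuning, with probability at least $1-1/T$, we have $R(T)=\tilde\Omega(T^{1/2+3\alpha/4})$.

**Theorem 4.2 (Sharpness).** For all sufficiently large $T$ and every instance in $\mathcal C_\alpha(T)$, each statement below holds with probability at least $1-\delta$.

(a) If $\alpha<2/3$, a tuning that depends only on $\alpha$ and $T$ gives $R(T)=\tilde O(T^{(1+\alpha)/2})$.

(b) If $1/2<\alpha<2/3$, the published tuning gives $R(T)=\tilde O(T^{1/2+3\alpha/4})$.

(c) If $\alpha<1/2$, the published tuning gives $R(T)=\tilde O(T^{(1+\alpha)/2})$.

**Remark 4.3.** The regret theorem of Kayal et al. requires $T\ge T_0$. This holds once $\beta_1\sqrt{\Gamma(N_1)/N_1}$ is below a constant, and that quantity tends to zero uniformly on $\mathcal C_\alpha(T)$. Our instances therefore satisfy its hypotheses.

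**Remark 4.4.** A different estimator avoids the obstruction. Repeat each comparison $K=\lceil30\Lambda\rceil$ times and form
$$\tilde y=\sum_{j\le K}\frac1j\Big(\prod_{i\le j}y_i-\prod_{i\le j}(1-y_i)\Big).$$
The logarithmic series gives $\mathbb E\tilde y=h(z)+O(T^{-3})$, and $|\tilde y|\le1+\log K$. Scalar-feedback methods then apply at logarithmic cost. Debiasing by repeated comparisons is known; see Chayti et al. (2026) and Aiyer and Shao (2026).

### 4.1 Simple Regret

**Corollary 4.5.** On the instances of Theorem 4.1, the published tuning removes $x^\star$ after the first round with high probability. Every surviving action $x$ then has $\mathbb P(x^\star\succ x)-\frac12\ge c$ in case (a). In case (b), this gap is $\tilde\Omega(T^{3\alpha/4-1/2})$.

Both bounds exceed the simple regret $\tilde O(T^{(\alpha-1)/2})$ stated by Kayal et al.

### 4.2 Confidence Intervals and Proofs

For a kernel $k$, let $\beta_k^\star(T)$ be the infimum of the valid multipliers. Here $\beta$ is valid if (2) holds with probability at least $1-\delta$ for each $f$ in the unit ball, each deterministic design of size at most $T$, and each fixed pair $z$.

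**Theorem 4.6 (Confidence bounds).**

(a) For every kernel there is $c>0$ such that, for all sufficiently large $T$ with $\Gamma(T)\ge\sqrt T\log^6T$,
$$\beta_k^\star(T)\ge\frac{c\,\Gamma(T)}{\sqrt T\log^5T}.$$

(b) Fix $\alpha\in[1/2,1)$ and $A>0$. Uniformly over kernels with $\Gamma(t)\le At^\alpha\log(2t)$ for all $t$,
$$\beta_k^\star(T)=\tilde O\big(T^{3(2\alpha-1)/4}\big).$$

(c) If $\alpha\in(1/2,1)$ and $A$ is a sufficiently large constant, then for each large $T$ some kernel in that class has $\beta_k^\star(T)=\tilde\Omega(T^{3(2\alpha-1)/4})$.

**Corollary 4.7.** For the Matérn kernel on $[0,1]^d$, the multiplier $\beta_k^\star(T)$ is polylogarithmic if $\nu\ge d/2$. If $\nu<d/2$, it is $\tilde\Omega\big(T^{(d-2\nu)/(2d+4\nu)}\big)$.

Kayal et al. assert that $\beta_k^\star(T)=O(1)$. Their proof applies a sub-Gaussian inequality to a weighted sum of the noise variables. The weights involve a Hessian averaged between $f$ and $\hat f$, so they depend on that same noise even when the design is fixed.

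For $\alpha>3/4$, the lower bound in part (c) also exceeds the multiplier $O(\sqrt{\Gamma(T)})$ of Pásztor et al. (2024). Their analysis assumes that the estimate has bounded norm, or projects it to ensure this. Part (c) shows that this step cannot be omitted.

The threshold $2/3$ reflects a self-correction in later rounds. Since $\ddot\mu(0)=0$, the leading bias in a round of length $N$ is at most about $\Gamma(N)^{3/2}/N$ times the utility spread of the surviving actions. For $\alpha<2/3$ this factor is small, so the spread contracts.

Appendix A develops the expansions of the estimator. Appendices B and C prove the regret and confidence results.

## 5. Conclusion

The published analysis of MR-LPF reaches its limit at $\Gamma(T)\approx\sqrt T$. Retuning extends the rate $\tilde O(\sqrt{\Gamma(T)T})$ up to $\Gamma(T)\approx T^{2/3}$, and beyond that point every tuning has linear worst-case regret. We have not settled the regret at the two boundary exponents, or the effect of letting $\lambda$ grow with $T$. Our regret lower bounds use a constructed kernel, so the regret of MR-LPF for Matérn kernels with $\nu<d/2$ under the published tuning also remains open.

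## A. Expansions of the Logistic Estimator

In this appendix, $\phi_1,\dots,\phi_t$ are deterministic vectors of norm at most $2$ in a Hilbert space, with $t\le T$ and $\|f\|\le1$. Define
$$u_i=\langle f,\phi_i\rangle,\qquad w_i=\dot\mu(u_i)\in[\tfrac1{10},\tfrac14],\qquad\varepsilon_i=y_i-\mu(u_i),$$
$$H=\lambda I+\sum_iw_i\phi_i\phi_i^\top,\qquad\ell_i=\|\phi_i\|_{H^{-1}}^2.$$
Split the error into a linear part and a remainder:
$$\hat f-f=D+Y,\qquad D=H^{-1}\Big(\sum_i\varepsilon_i\phi_i-\lambda f\Big).$$
Write $D_i=\langle D,\phi_i\rangle$ and $Y_i=\langle Y,\phi_i\rangle$.

Suppose $w_i\ge1/\kappa$ for all $i$. Then $H\succeq V/\kappa$, so $\|\phi(z)\|_{H^{-1}}\le\sigma(z)/\sqrt\lambda$. For a fixed vector $\chi$, the squared coefficients of the $\varepsilon_i$ in $\langle\chi,D\rangle$ sum to at most $\kappa\|\chi\|^2_{H^{-1}}$. By Hoeffding's inequality, with probability at least $1-\delta'$,
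$$|\langle\chi,D\rangle|\le\Big(\sqrt\lambda+\sqrt{\tfrac\kappa2\log\tfrac2{\delta'}}\Big)\|\chi\|_{H^{-1}}.\tag{4}$$

Let $\varrho_i(s)=\mu(u_i+s)-\mu(u_i)-w_is$ and $\pi(s)=\min\{s^2,|s|\}$. Since $|\ddot\mu(v)|\le\min\{1/10,|v|\}$ and $0<\dot\mu\le1/4$,
$$|\varrho_i(s)|\le s^2\min\{\tfrac1{20},|u_i|+|s|\},\qquad|\varrho_i'(s)|\le\min\{|s|,1\}.\tag{5}$$
Subtracting the definition of $D$ from the first-order condition for $\hat f$ gives
$$HY=-\sum_i\varrho_i(D_i+Y_i)\phi_i.\tag{6}$$

**Lemma A.1 (Remainder).** Define $E\ge0$ by
$$E^2=\sum_{|D_i|\le1/4}\varrho_i(D_i)^2+\Big(\sum_{|D_i|>1/4}D_i^2\Big)^2.$$
Then
$$\sum_i\pi(Y_i)+\|Y\|^2\le CE^2,\qquad\|Y\|_H\le C\Big(E+\min\big\{E^{3/2},\,E^2\max_i\sqrt{\ell_i}\big\}\Big).$$

*Proof.* Taking the inner product of (6) with $Y$ gives
$$\lambda\|Y\|^2+\sum_i\big[\mu(u_i+D_i+Y_i)-\mu(u_i+D_i)+\varrho_i(D_i)\big]Y_i=0.$$
Put $c_0=1/50$, a lower bound for $\dot\mu$ on $[-3.25,3.25]$.

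If $|D_i|\le1/4$, then $|\varrho_i(D_i)|\le c_0/2$. The $i$th summand is at least
$$c_0\pi(Y_i)-|\varrho_i(D_i)Y_i|\ge\frac{c_0}2\pi(Y_i)-\frac{\varrho_i(D_i)^2}{2c_0},$$
as one checks separately for $|Y_i|\le1$ and $|Y_i|>1$.

If $|D_i|>1/4$, monotonicity of $\mu$ shows that the summand is at least $-D_i^2|Y_i|/20$. This is at least $\frac{c_0}2\pi(Y_i)-D_i^2\|Y\|$, because $\pi(Y_i)\le|Y_i|\le2\|Y\|$. Summing and applying Young's inequality proves the first claim.

It follows that $\|Y\|_H^2\le CE^2\max\{1,\max_i|Y_i|\}$. For the second claim, substitute either $|Y_i|\le2\|Y\|\le CE$ or $|Y_i|\le\sqrt{\ell_i}\|Y\|_H$. ∎

The next lemma identifies the bias without requiring every fitted logit to be accurate.

**Lemma A.2 (Bias).** Suppose that $S$ has rank $M$ and that its nonzero eigenvalues are at least $\omega^{-2}\ge1$. Suppose also that $n\ge\Lambda^4$, $t=O(Mn)$ and $\max_i\ell_i=O(1/n)$. Let $\psi$ lie in the range of $S$, with $\psi_i=\langle\psi,\phi_i\rangle\in[-1,1]$, and put $\chi=\sum_iw_i\psi_i\phi_i$. With high probability,
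$$\langle\chi,\hat f-f\rangle=\frac12\sum_i\psi_iw_i\ell_i\tanh\frac{u_i}2+O\Big(M\omega\Lambda+M\sqrt{\Lambda^3/n}+\sqrt{Mn\Lambda}\Big).$$

*Proof.* **The linear term.** We have $\|\chi\|^2_{H^{-1}}\le\sum_iw_i\psi_i^2\le t$. By (4), with high probability,
$$\langle\chi,D\rangle=O(\sqrt{Mn\Lambda}),\qquad\max_i|D_i|=O(\sqrt{\Lambda/n}).$$
Thus $\sum_iD_i^2=O(M\Lambda)$ and $E^2=O(M\Lambda^2/n)$.

**Reduction to a quadratic form.** Since $H\psi=\chi+\lambda\psi$, equation (6) gives
$$\langle\chi,Y\rangle=-\sum_i\psi_i\varrho_i(D_i+Y_i)-\lambda\langle\psi,Y\rangle.$$
The last term is $O(M\omega\Lambda)$, because $\|\psi\|\le\omega\sqrt t$ and $\|Y\|\le CE$. By (5) and Taylor's theorem,
$$\big|\varrho_i(D_i+Y_i)-\tfrac12\ddot\mu(u_i)D_i^2\big|\le|D_i|\sqrt{\pi(Y_i)}+\pi(Y_i)+C|D_i|^3.$$
By Cauchy–Schwarz and Lemma A.1, these errors sum to $O(M\sqrt{\Lambda^3/n})$. It remains to evaluate $\sum_ic_iD_i^2$, where
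$$c_i=-\tfrac12\psi_i\ddot\mu(u_i)=\tfrac12\psi_iw_i\tanh(u_i/2).$$

**The quadratic form.** Write $D_i=(P\varepsilon)_i-b_i$, with $P_{ij}=\langle\phi_i,H^{-1}\phi_j\rangle$ and $b_i=\lambda\langle\phi_i,H^{-1}f\rangle$. The matrix $P$ has rank $M$ and norm at most $10$, and $\sum_ib_i^2\le10\lambda$. Replacing $D_i$ by $(P\varepsilon)_i$ therefore costs $O(\sqrt{M\Lambda})$.

For independent bounded centered variables, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that $\varepsilon^\top W\varepsilon$ is within $O(\|W\|_F\sqrt\Lambda+\|W\|\Lambda)$ of its mean with high probability. For $W=P\operatorname{diag}(c_i)P$, this deviation is $O(\sqrt{M\Lambda}+\Lambda)$. Finally,
$$\mathbb E(P\varepsilon)_i^2=\ell_i-\lambda\|H^{-1}\phi_i\|^2=\ell_i\big(1+O(\omega^2)\big),$$
and $\sum_i\ell_i\le10M$. Combining these estimates proves the lemma. ∎

**Lemma A.3 (Bias in a block).** Consider a block $(m,\tau)$ with true parameter $uv_1$, where $u=1/(2\sqrt\Lambda)$. Suppose $n\tau^2\ge\Lambda^8$, and each block vector $a$ is used $n_a=n(1+O(\Lambda^{-8}))$ times, with at most $T$ queries in total. With high probability, the estimate $\hat\theta$ satisfies
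$$\langle\hat\theta,\xi\rangle\ge\frac{c\sqrt m}{\Lambda^{3/2}n}-C\sqrt{\Lambda/n}.$$

*Proof.* The Gram matrix of the block is at least $\tau^2I$, and $\ell_a\le10/n_a$. So Lemma A.2 applies with $M=3m$ and $\omega=O(\Lambda^{-4})$. By linear independence, we may choose $\psi_a=n/(20n_aw_a)$. This gives $\chi=n\sqrt{3m}\,\xi/20$.

Let $G$ be the Gram matrix of the vectors $\sqrt{n_aw_a}\,a$. The numbers $n_aw_a\ell_a$ are the diagonal entries of $G(G+\lambda I)^{-1}$, so they equal $1+O(\Lambda^{-8})$. Using $\tanh(v/2)/(2\dot\mu(v))=\sinh v$, the main term in Lemma A.2 is
$$\frac m{20}\big(\sinh u-2\sinh(u/2)\big)+O(m\Lambda^{-8}).$$
The expression in parentheses is at least $u^3/8$. The error in Lemma A.2 is $O(m\Lambda^{-5/2}+\sqrt{mn\Lambda})$. Since $\xi\perp v_1$, dividing by $n\sqrt{3m}/20$ proves the claim. ∎

## B. Proofs of the Regret Bounds

### B.1 Proof of Theorem 4.1 and Corollary 4.5

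We use the instance of Section 3.2.

**Membership in the class.** There are $O(T)$ actions. Given $t$, take the span of $g,g',g_1,\dots,g_J$, all block planes, and all blocks with $m_l\le t^\alpha$. Its dimension is $O(J+t^\alpha)$, and every pair feature lies within $t^{(\alpha-1)/2}$ of it. By (1), the instance belongs to $\mathcal C_\alpha(T)$.

**The queries.** Consider a round that starts with $\mathcal M_r=\mathcal X$, and condition on the past. Put $\lambda'=\lambda\kappa_r$ and $|x|=\|x\|_{V^{-1}}$. At any time in the round, define $n$ by
$$1/n=\max_{a\text{ atom}}|a|^2.$$
This number is nondecreasing in time. Let $n_a$ count the queries comparing $a$ with $-a$. Each atom $a$ has a *private direction* $e_a$, a unit vector orthogonal to all other atoms. Its coordinate $\tau_a$ in this direction is $\tau_l$ in block $l$, and $1$ for the unit atoms.

**Lemma B.1.** Every query in the round compares an atom maximizing $|a|$ with its negative. At all times,
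$$n-\lambda'/\tau_a^2\le n_a\le n+1,\qquad|\xi_l|^2\le2/n.\tag{7}$$

*Proof.* Suppose that the queries so far have the stated form. Then $V$ is block diagonal across the orthogonal subspaces of the construction. For every vector $x$ and all coefficients $c_i$,
$$|x|^2\ge\frac{\langle x,e_a\rangle^2}{n_a\tau_a^2+\lambda'},\qquad\Big|\sum_ic_i\phi_i\Big|^2\le\sum_ic_i^2.\tag{8}$$
The first inequality is Cauchy–Schwarz, and the second follows from $V\succeq S$.

Taking $x=a$ gives the lower bound on $n_a$. If $n_a\ge2$, then just before its last selection, $a$ satisfied $1/n\le|a|^2\le1/(n_a-1)$. This gives the upper bound.

If $\lambda'/\tau_l^2\ge n/2$, then $|\xi_l|^2\le\tau_l^2/\lambda'\le2/n$. Otherwise, every atom of block $l$ has $n_a\ge n/2$, and (8) gives $|\xi_l|^2\le\sum_a1/(3m_ln_a)\le2/n$.

Consequently $|x^\star|^2\le0.72/n$, and
$$|x_l|^2\le\big(0.72+1.5\eta^2+2\Lambda^{-2}\big)/n<1/n.$$
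By the triangle inequality and strict convexity, $|x-x'|$ is maximized only by an atom of largest norm and its negative. This completes the induction. ∎

In particular, $x^\star$ is never played while $\mathcal M_r=\mathcal X$.

**The critical block.** From now on, $n$ and $|\cdot|$ refer to the end of a completed round of length $N\ge\sqrt T$. By (3), $n\ge cN^{1-\alpha}/\Lambda^2$. Let $l_*$ be the largest $l$ with $n\tau_l^2\ge\Lambda^8$; it exists for large $T$.

By (7), the counts in every block $l\le l_*$ are $n(1+O(\Lambda^{-8}))$. Hence $m_{l_*}n\le N$, which forces $l_*<J$. Since $\tau_{l+1}^2\ge\tau_l^2/2$, we have $n\tau_{l_*}^2<2\Lambda^8$, and so $m_{l_*}=\tilde\Theta(n^{\alpha/(1-\alpha)})$. Together these bounds give
$$n=\tilde\Theta(N^{1-\alpha}),\qquad m_{l_*}=\tilde\Theta(N^\alpha).\tag{9}$$

The loss separates over the orthogonal subspaces. On the line spanned by a unit atom, (4) gives $E^2=O(\Lambda^2/n)$ with high probability. By (4) and Lemma A.1, the estimation error on that line is $O(\sqrt{\Lambda/n})$. Applying Lemma A.3 to the blocks, we obtain with high probability, for all $l\le l_*$,
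$$2\hat h(x_l,x^\star)\ge\frac{c\sqrt{m_l}}{\Lambda^{5/2}n}-\gamma-C\sqrt{\Lambda/n}.\tag{10}$$
For $l=l_*$, the first term is at least $b(N)=N^{3\alpha/2-1}\Lambda^{-C_1}$, for a constant $C_1$ independent of $\gamma$. Because $\alpha>1/2$, this exceeds $\sqrt{\Lambda/n}$ by a positive power of $T$.

**The published tuning.** If $\alpha<2/3$, take $\eta=1/10$ and $\gamma=b(N_1)/2$. If $\alpha>2/3$, take $\gamma=\eta^2$, with $\eta$ the constant chosen below. In the first round, (10) gives
$$\mu(\hat h(x_{l_*},x^\star))-\tfrac12\ge c\min\{1,b(N_1)\}.$$
Every confidence width $\beta_1\sigma$ is $O(\sqrt{\Lambda/n})$, so $x^\star$ is removed. It is therefore never played, and every step costs at least $c\gamma$. This proves part (b) and Corollary 4.5.

**Arbitrary widths.** Let $\alpha>2/3$ and $\gamma=\eta^2$. For $x\ne x'$, define
$$Z(x,x')=\frac{\mu(\hat h(x',x))-1/2}{|x-x'|}\le\frac1{2|x-x'|}.$$
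An action $x$ is removed exactly when $Z(x,x')>\beta_r\sqrt{\lambda'}/2$ for some $x'$. We show that, on the event (10),
$$Z(x,x')<Z(x^\star,x_{l_*})\qquad\text{whenever }x\ne x^\star.\tag{11}$$

By (7), $n|g_l|^2=1+O(1/n)$. Block diagonality then gives
$$n|x_l-x^\star|^2=\eta^4n|x^\star|^2+\eta^2\Big(1+\frac l{2J}\Big)+O(\Lambda^{-2})\in[0.9\eta^2,\,1.6\eta^2].\tag{12}$$
By (10), $\hat h(x_{l_*},x^\star)$ is at least a positive power of $T$. Hence
$$Z(x^\star,x_{l_*})\ge\frac{1-1/T}{2|x_{l_*}-x^\star|}\ge\frac{0.39\sqrt n}{\eta}.\tag{13}$$
There are three kinds of pairs to check.

*Two decoys.* Their coordinates along the $g_l$ give $n|x-x'|^2\ge(2-o(1))\eta^2$. Thus $Z(x,x')\le0.36\sqrt n/\eta$.

*A decoy $x=x_l$ and $x'=x^\star$.* If $l\le l_*$, then (10) gives $\hat h(x^\star,x_l)\le\eta^2$, so $Z\le\eta\sqrt n$. If $l>l_*$, then (12) gives
$$|x_l-x^\star|\ge(1+c/\Lambda)\,|x_{l_*}-x^\star|,$$
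and the first inequality in (13) applies.

*A pair containing $a$ or $-a$ for an atom $a$.* We claim that $Z\le C_0\sqrt n$, with $C_0$ independent of $\eta$.

- Suppose $a$ is a unit atom, or $n\tau_a^2\ge\lambda'/16$. The two actions differ by at least $2\tau_a/5$ along $e_a$. By (7) and (8), $|x-x'|^2\ge c/n$, which proves the claim.

- Otherwise, $a$ lies in a block with $n\tau_l^2<\lambda'/16$. Suppose one of its three groups has received $q\ge1$ queries at some time. Each atom in that group is within Euclidean distance $2\tau_l$ of the mean of those queried atoms. By (8), its $V^{-1}$-norm at that time is at most $q^{-1/2}+\frac12n^{-1/2}$. It can be selected only if this is at least $n^{-1/2}$, that is, if $q\le4n$. So the block receives $O(n)$ queries, and $V\preceq CnI$ on its subspace.

  The components of actions in the block's plane lie in $\{0,\pm v_1,\pm v_2,\pm v_3\}$. If those of $x$ and $x'$ differ, they are at distance at least $1$, and again $|x-x'|^2\ge c/n$.

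  If they agree, then $x-x'=\pm\tau_l(e_a-e_{a'})$ for another atom $a'$ in the same group, and (8) gives $|x-x'|\ge c\tau_l$. The first-order condition gives $|\langle\hat\theta,e_a\rangle|\le n_a\tau_l/\lambda$, and likewise for $a'$. Thus $|\hat h(x,x')|\le Cn\tau_l^2$, and $Z\le Cn\tau_l\le C_0\sqrt n$.

Choosing $\eta<0.39/C_0$ proves (11). For every $\beta_r$, either nothing is removed or $x^\star$ is removed. Take a union bound over the rounds. By Lemma B.1, $x^\star$ is not played before the first elimination, and it is unavailable afterwards. Therefore $R(T)\ge c\eta^2T$. ∎

### B.2 Proof of Theorem 4.2

**An interval for one round.** Let $\alpha<2/3$, and define
$$\Delta_r=N_r^{(\alpha-1)/2}\Lambda^2,\qquad\zeta_r=\sqrt{N_r}\,\Delta_r^3=N_r^{3\alpha/2-1}\Lambda^6,\qquad d_r=\max_{z\in\mathcal M_r^2}|h(z)|.$$
Both $\Delta_r$ and $\zeta_r$ tend to zero uniformly in $r$. Condition on the past of a completed round. By (3), $\sigma\le C\Delta_r/\Lambda$ on $\mathcal M_r^2$. By (4), with high probability all these pairs satisfy
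$$|\langle\phi(z),D\rangle|\le C\sqrt\Lambda\,\sigma(z)\le\Delta_r.$$
Then (5) gives $E\le\sqrt{N_r}\Delta_r^2(d_r+\Delta_r)$, so $E\max_i\sqrt{\ell_i}\le C\zeta_r\le1$. Lemma A.1 yields
$$|\hat h(z)-h(z)|\le|\langle\phi(z),D\rangle|+C\big(\sqrt{N_r}\Delta_r^2d_r+\zeta_r\big)\sigma(z).\tag{14}$$

Whenever (2) holds on $\mathcal M_r^2$ with $\beta=\beta_r$, the best action survives. Also, the elimination rule and $\dot\mu\ge1/10$ on $[-2,2]$ give
$$d_{r+1}\le20\beta_r\max_{z\in\mathcal M_r^2}\sigma(z).\tag{15}$$
While $x^\star\in\mathcal M_r$, round $r$ costs at most $N_rd_r$.

**Part (a).** Set $N_r=2^{r-1}\lceil\sqrt T\rceil$ and
$$\bar d_1=2,\qquad\bar d_{r+1}=\Lambda\Delta_r+\bar d_r/4,\qquad\beta_r=\Lambda\big(1+\sqrt{N_r}\Delta_r^2\bar d_r\big).$$
If $d_r\le\bar d_r$, then (14) implies (2). By (15),
$$d_{r+1}\le C(\Delta_r+\zeta_r\bar d_r)\le\bar d_{r+1}.$$
By induction, all the intervals hold. Moreover,
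$$N_{r+1}\bar d_{r+1}=2\Lambda N_r\Delta_r+\tfrac12N_r\bar d_r.$$
Each of the $O(\Lambda)$ rounds therefore costs $\tilde O(T^{(1+\alpha)/2})$.

**Part (b).** In the first round, (14) bounds every estimation error by $\Delta_1+C\zeta_1=O(\zeta_1)$. The widths $\beta_1\sigma$ are $O(\Delta_1)$. Every action in $\mathcal M_2$ passed its test against $x^\star\in\mathcal M_1$, so it is $O(\zeta_1)$-optimal. All later queries lie in $\mathcal M_2$. Hence
$$R(T)\le N_1+CT\zeta_1=\tilde O(T^{1/2+3\alpha/4}).$$

**Part (c).** Apply (4) to each unordered pair in each round, with $\delta'=\delta/(R|\mathcal X|^2)$. The total failure probability is at most $\delta/2$. Provided $w_i\ge1/\kappa_r$, this gives
$$|\langle\phi(z),D\rangle|\le\Big(1+\sqrt{\tfrac{\kappa_r}{2\lambda}\log\tfrac{2R|\mathcal X|^2}\delta}\Big)\sigma(z)\le\Big(4\beta_r-\frac c{\sqrt\Lambda}\Big)\sigma(z).$$
The remaining term in (14) is $\tilde O(N_r^{\alpha-1/2})\sigma(z)$, which fits within this slack. Since $\mu$ is $1/4$-Lipschitz, (2) holds.

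Then (15) gives $d_{r+1}\le C\Delta_r=o(1)$. This ensures $w_i\ge1/6$ in the next round, so the argument continues by induction. Finally, $N_{r+1}\le2\sqrt{N_rT}$, and therefore
$$R(T)\le N_1+C\sum_{r<R}N_{r+1}\Delta_r=\tilde O(T^{(1+\alpha)/2}).\qquad∎$$

## C. Proof of Theorem 4.6 and Corollary 4.7

### C.1 The Lower Bound for Every Kernel

Constants in this subsection may depend on $k$. Write $\Gamma=\Gamma(T)$ and note that $\Gamma\le2T/\lambda$. Since $\Gamma>0$, we can fix actions $x_+,x_-$ with $\phi_0=\phi(x_+,x_-)\ne0$. Let $f=\phi_0/\|\phi_0\|$, which does not depend on $T$. Let $p(x)$ be the component of $\phi(x_-,x)$ orthogonal to $\phi_0$.

**Finding well-conditioned actions.** Set $s^2=\lambda\Gamma/(4T)$. Greedily select actions whose vectors $p(x)$ are at distance more than $s$ from the span of those already selected. If this process stops after $j$ steps, every pair feature lies within $2s$ of a subspace of dimension $j+1$. By (1), $j+1\ge\Gamma/\log(1+4T/\lambda)$.

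We can therefore select $K\asymp\Gamma/\Lambda$ actions. The Gram matrix $G$ of their vectors $p(x)$ has $\det G\ge s^{2K}$ and $\|G\|\le4K$. If $q$ of its eigenvalues are at least $s^2/2$, then
$$s^{2K}\le(4K)^q(s^2/2)^{K-q}.$$
Hence $q\ge cK/\Lambda$, and $G\succeq(s^2/2)\Pi$ for an orthogonal projection $\Pi$ of rank $q$.

We use the following case of the restricted invertibility theorem (Spielman and Srivastava, 2012). Every $K\times K$ orthogonal projection of rank $q$ has a principal submatrix of order $\lfloor q/4\rfloor$ whose eigenvalues are at least $q/(4K)$. It yields at least $c\Gamma/\Lambda^2$ actions whose vectors $p(x)$ have Gram matrix at least $c\Gamma(T\Lambda)^{-1}I$.

**The design.** Put
$$n=\lceil T\Lambda^5/\Gamma\rceil,\qquad m=\lfloor T/(2n)\rfloor\asymp\Gamma/\Lambda^5.$$
Keep $m$ of these actions, $x_1,\dots,x_m$. Query each of $(x_+,x_j)$ and $(x_-,x_j)$ exactly $n$ times, and index the associated quantities by $+j$ and $-j$.

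We have $\phi_0=\phi_{+j}-\phi_{-j}$. Also, $p(x_j)$ is a linear combination of $\phi_{+j}$ and $\phi_{-j}$ with bounded coefficients. Thus
$$S\succeq cn\sum_j\big(\phi_0\phi_0^\top+p(x_j)p(x_j)^\top\big).\tag{16}$$
It follows that $S$ has rank $m+1$, with nonzero eigenvalues at least $c\Lambda^4$. Furthermore, $\ell_{\pm j}\le10/n$, $n\ge c\Lambda^5$ and $n/m\le C\Lambda^{-2}$. Lemma A.2 therefore applies, with error $o(m)$.

**The bias.** By linear independence, we can choose $\psi$ in the range of $S$ with
$$\langle\psi,\phi_0\rangle=1,\qquad\psi_{-j}=-\frac{w_{+j}}{w_{+j}+w_{-j}}.$$
Then $\psi_{+j}=1+\psi_{-j}\in[0,1]$, and
$$w_{+j}\psi_{+j}=-w_{-j}\psi_{-j}=:\bar w_j\in[\tfrac1{20},\tfrac18].$$
Consequently $\chi=n\big(\sum_j\bar w_j\big)\phi_0$. The main term in Lemma A.2 is
$$\frac n2\sum_j\bar w_j\Big(\ell_{+j}\tanh\frac{u_{+j}}2-\ell_{-j}\tanh\frac{u_{-j}}2\Big).\tag{17}$$

By (16), $\|\phi_0\|_{H^{-1}}\le C/\sqrt{mn}$, so $|\ell_{+j}-\ell_{-j}|\le C/(n\sqrt m)$. Replacing both by their average changes (17) by $O(\sqrt m)$. The two hyperbolic tangents differ by at least a positive constant, because $u_{+j}-u_{-j}=\|\phi_0\|$ and $|u_{\pm j}|\le2$. Finally, the eigenvalue bound gives
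$$\sum_iw_i\ell_i=\operatorname{tr}\big(H^{-1}(H-\lambda I)\big)\ge m/2.$$
So (17) is at least $cm$.

With high probability, we obtain $\hat h(x_+,x_-)-h(x_+,x_-)\ge c/n$. The same holds after applying $\mu$, with a smaller constant. By (16), $\sigma(x_+,x_-)\le C/\sqrt{mn}$. Therefore
$$\beta_k^\star(T)\ge c\sqrt{m/n}\ge\frac{c'\,\Gamma}{\sqrt T\Lambda^5}.\qquad∎$$

### C.2 The Upper Bound

Order the design so that $\ell_1\ge\ell_2\ge\cdots$, and let $S_j=\sum_{i\le j}\phi_i\phi_i^\top$. Since $H\succeq(S_j+\lambda I)/10$,
$$j\ell_j\le10\operatorname{tr}\big(S_j(S_j+\lambda I)^{-1}\big)\le20\Gamma(j).$$
By (4), with high probability $D_i^2\le C\Lambda\ell_i$ for every $i$. Because $\alpha<1$, only $\tilde O(1)$ indices can have $|D_i|>1/4$. Hence
$$E^2=\tilde O\Big(1+\sum_{j\le T}j^{2\alpha-2}\Big)=\tilde O(T^{2\alpha-1}).$$
For a fixed pair $z$, Lemma A.1 and (4) give
$$|\hat h(z)-h(z)|\le C\big(\sqrt\Lambda+E+E^{3/2}\big)\sigma(z).$$
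This proves part (b). ∎

### C.3 Attaining the Upper Bound

Take a single block with $\tau^2=m^{1-1/\alpha}$ and the true parameter of Lemma A.3. Let $n=\lceil\Lambda^8/\tau^2\rceil$, and take the largest $m$ with $3mn\le T/2$. Then $m=\tilde\Theta(T^\alpha)$ and $n=\tilde\Theta(T^{1-\alpha})$.

Query each block vector against its negative $n$ times. For the unit vector $v=\xi/\tau$, Lemma A.3 gives $\langle\hat\theta,v\rangle\ge b$ with high probability, for a deterministic $b=\tilde\Theta(T^{\alpha-1/2})$.

Let the actions be the block vectors, $v$, $v/b$ and their negatives, with kernel $\langle x,x'\rangle/4$. Apply (1) both to the whole space and to the span of $v$ and the block's plane. Since $\min\{t\tau^2,m\}\le t^\alpha$, we obtain $\Gamma(t)\le Ct^\alpha\log(2t)$ for all $t$.

Now add $n_0=\lfloor\lambda b/2\rfloor$ queries of $(v,-v)$. The added loss is convex and $n_0$-Lipschitz, and the objective is $\lambda$-strongly convex. So the minimizer moves by at most $n_0/\lambda\le b/2$. For $z=(v/b,-v/b)$, we then have
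$$h(z)=0,\qquad\hat h(z)\ge\tfrac12,\qquad\sigma(z)\le\frac C{b\sqrt{n_0}}.$$
Thus $\beta_k^\star(T)\ge cb^{3/2}$, which proves part (c). ∎

### C.4 Proof of Corollary 4.7

We use two standard facts about the Matérn kernel on a regular grid of $m$ points in $[0,1]^d$:

- Every $k(\cdot,x)$ lies within $Cm^{-\nu/d}$ of the span of the grid features (Wu and Schaback, 1993).
- The kernel matrix has eigenvalues at least $cm^{-2\nu/d}$ (Wendland, 2004, Chapter 12).

Take $m\asymp t^{d/(2\nu+d)}$. The first fact and (1) give $\Gamma(t)\le Ct^{d/(2\nu+d)}\log(2t)$.

For the reverse bound, form $\lfloor m/2\rfloor$ disjoint pairs of grid points and query each $\lfloor t/m\rfloor$ times. By the second fact, $S$ has $\lfloor m/2\rfloor$ eigenvalues bounded below by a positive constant. Hence $\Gamma(t)\ge ct^{d/(2\nu+d)}$ for large $t$.

If $\nu<d/2$, apply Theorem 4.6(a). If $\nu\ge d/2$, apply Theorem 4.6(b) with $\alpha=1/2$. ∎
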